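# Selection of Views in AND View Graphs with Frequent Updates or Costly Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Mumick showed that greedy view selection in an AND view graph obtains 63% of the optimal benefit when every view is queried more often than it is updated. Their analysis treats reading a materialized view as free. We ask what can be guaranteed without these conditions, for graphs in which every query has an expression tree and views are maintained by recomputation.

Suppose that reads are free and update frequencies are arbitrary, or that there are no updates and reading costs are arbitrary. We show that these two cases are the same problem, and that its approximation threshold is exactly 1/2 under the Exponential Time Hypothesis (ETH). If the algorithm may use a fixed multiple $b\ge1$ of the optimum's space, the threshold is exactly $b/(b+1)$. The algorithm is adapted from assortment optimization. The lower bound is our main result. It also shows, under ETH, that the known ratio 1/2 for cardinality-constrained assortment optimization in the Markov chain choice model is optimal. Finally, when updates and reading costs are both present, no constant ratio is possible unless P = NP, even with unlimited space.

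**Keywords:** View Selection, AND View Graphs, Maintenance Cost, Hardness of Approximation.

## 1 Introduction

A warehouse stores a view to avoid computing it repeatedly. Besides disk space, it pays for this in two ways: the view must be refreshed when its data changes, and it must be read whenever it is used. Whether these payments are worthwhile depends on what else is stored. A rapidly changing view may stop being worth refreshing once its consumers are materialized. A large join may stop being worth reading once its inputs are materialized.

Gupta and Mumick [1] study view selection in *AND view graphs*, where each view has one evaluation plan. They prove that the greedy algorithm achieves $1-1/e\approx63\%$ of the optimal benefit if each view's update frequency is below its query frequency. Their model includes reading costs, but this proof takes them to be zero. Together, these conditions exclude both of the situations above. It is natural to ask whether the conditions are needed only by the greedy algorithm, or by every efficient algorithm.

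We answer this question for graphs in which each query has an expression tree, with maintenance by recomputation. Call an instance *one-sided* if it has no reading costs or no updates.

- For one-sided instances and fixed $b\ge1$ and $\varepsilon>0$, a polynomial-time algorithm using space $bS$ obtains $b/(b+1)-\varepsilon$ of the best benefit possible in space $S$ (Theorem 1).
- Under ETH, no polynomial-time algorithm obtains $b/(b+1)+\varepsilon$ (Theorem 4). This holds for two levels of unit-size views, even when reads are free and update frequencies exceed query frequencies by at most one percent.
- With both kinds of cost, no constant ratio is possible unless P = NP, even if every view is queried more often than it is updated (Theorem 5).

Thus, under ETH, the achievable ratio drops from 63% to 50% as soon as the frequency condition of [1] is relaxed by any constant factor.

One-sided instances turn out to have the objective of assortment optimization in the Markov chain choice model [2]. Our algorithm follows the methods developed there [3, 4]. The best lower bound we know for that problem is APX-hardness [3], and our reduction raises it to the tight value 1/2 under ETH.

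**Article Organization.** Section 2 defines the problem and gives a common form for one-sided instances. Section 3 presents the algorithm and a case in which 63% remains achievable. Section 4 proves the matching lower bound, and Section 5 treats instances with both costs. We close with related work and concluding remarks. The lemmas are proved in Appendix A.

## 2 Problem Formulation

### 2.1 The Cost Model

**Definition 1 (AND View Graph)** An *AND view graph* is a directed acyclic graph in which each view $v$ is computed from all of its children. We write $v\to w$ if $w$ is a child of $v$. A view has a size $S_v>0$ and four nonnegative rational parameters: an operation cost $c_v$, a reading cost $R_v$, a query frequency $f_v$, and an update frequency $g_v$. The graph is *tree-like* if there is at most one directed path between any two nodes. □

We omit base tables and include the cost of scanning them in $c_v$. For a set $M$ of materialized views, the cost $C_M(v)$ of recomputing $v$ and the cost $Q_M(v)$ of obtaining it are

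$$C_M(v)=c_v+\sum_{v\to w}Q_M(w),\qquad Q_M(v)=\begin{cases}R_v&v\in M,\\ C_M(v)&v\notin M.\end{cases}$$

The total cost and the *benefit* of $M$ are

$$\tau(M)=\sum_v f_vQ_M(v)+\sum_{v\in M}g_vC_M(v),\qquad B(M)=\tau(\emptyset)-\tau(M).$$

**Problem:** Given the graph and a quantity $S$, maximize $B(M)$ subject to $S(M):=\sum_{v\in M}S_v\le S$. We denote the optimum by $\mathrm{OPT}(S)$.

In a tree-like graph, different queries may share views, but each query has an expression tree, so the recursion gives the evaluation cost of [1]. All our lower bounds use tree-like graphs. Our algorithms apply to every acyclic graph with the costs above, which charge a repeated subexpression once per use.

The model of [1] also lets a plan bypass a materialized view when recomputing it is cheaper. Deleting the bypassed views from $M$ increases neither cost nor space, so this option changes neither the optimum nor the achievable ratios.

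Let $C(v)=C_\emptyset(v)$. Let $N(v)=f_v+\sum_{u\to v}N(u)$ be the frequency with which $v$ is computed when nothing is stored.

**Lemma 1** *For every $M$,* $\;B(M)=\sum_{v\in M}\big[(N(v)-g_v)\,C_M(v)-N(v)R_v\big]$.

### 2.2 One-Sided Instances

**Definition 2 (Prize Network)** A *prize network* is a directed acyclic graph with a weight $a_v\ge0$ and a real prize $r_v$ at each node. For a set $M$ of nodes, put

$$\sigma_M(v)=\sum_{v\to w}\delta_M(w),\qquad \delta_M(v)=\begin{cases}r_v&v\in M,\\ \sigma_M(v)&v\notin M.\end{cases}$$

The *value* of $M$ is $\sum_v a_v\delta_M(v)$. □

Give each directed path, including a one-node path, the weight of its first node. Let $P_M(v)$ be the total weight of the paths that end at $v$ and avoid $M\setminus\{v\}$. Unrolling the recursion gives

$$\sum_v a_v\delta_M(v)=\sum_{v\in M}r_vP_M(v).\tag{1}$$

Write $P(v)=P_\emptyset(v)$. Since $a_v=P(v)-\sum_{u\to v}P(u)$, every function $x$ on the nodes satisfies

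$$\sum_v a_vx(v)=\sum_vP(v)\Big(x(v)-\sum_{v\to w}x(w)\Big).\tag{2}$$

**Lemma 2** *In a one-sided instance, $B(M)$ is the value of $M$ in a prize network.*

*(a) If all $g_v=0$, the network is the view graph, with $a_v=f_v$ and $r_v=C(v)-R_v$.*

*(b) If all $R_v=0$, it is the reversed view graph, with $a_v=c_v$ and $r_v=N(v)-g_v$.*

So reversing the edges, while exchanging $f$ with $c$ and $g$ with $R$, turns either kind of one-sided instance into the other.

**EXAMPLE 1** Let all sizes be 1, let $S=k$, and assume no updates. A query $q$ has $f_q=1$, $c_q=2$ and $R_q=k$. It has $k$ children, each with $c=1$ and $R=f=0$. Add $k$ isolated queries of benefit $1/k$ each. The greedy algorithm first selects $q$, for a benefit of 2. No single child helps after that, so it ends with a benefit below 3. Selecting the children gives $k$. By Lemma 2, the same failure occurs with free reads and frequent updates. □

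## 3 Selection of Views in One-Sided Instances

### 3.1 The Sweep Algorithm

The algorithm below works on the prize network. It is a threshold rule of the kind used in [3, 4], and we include its analysis to obtain the whole trade-off between space and benefit.

**Algorithm 1 Sweep**

```
Given: a prize network, a set F of nodes, and positive numbers λ, s, β.
BEGIN
  Let p(v) = 0 if v ∈ F;  λ·S_v if v ∉ F and S_v ≤ s;  ∞ otherwise.
  M = ∅;
  for each node v, visiting every node after all its successors
    if P(v)·(r_v − σ_M(v)) > p(v) then M = M ∪ {v};
    if S(M \ F) ≥ β then return M;           /* early stop */
  end for;
  return M;
END.
```

**Lemma 3** *The output satisfies $B(M)\ge\lambda S(M\setminus F)$. If there is no early stop, then $B(M)\ge B(O)-\sum_{v\in O}p(v)$ for every set $O$.*

**Theorem 1** *Fix $b\ge1$ and $\varepsilon>0$. For one-sided instances, a set $M$ with $S(M)\le bS$ and $B(M)\ge\big(\frac b{b+1}-\varepsilon\big)\mathrm{OPT}(S)$ can be found in polynomial time.*

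**Proof:** Assume $\varepsilon<1$, and let $t=\lceil2/\varepsilon\rceil$. Removing nodes from a set can only increase the quantities $P_M(v)$. By (1), there is therefore an optimal set $O$ whose prizes are all positive. We try all feasible sets of at most $t$ nodes, so assume $|O|>t$.

Among the $t$ largest nodes of $O$, some node $o$ has $r_oP_O(o)\le B(O)/t$. By (1), the set $O'=O\setminus\{o\}$ has $B(O')\ge(1-1/t)B(O)$. Guess $o$ and the set $F$ of the other $t-1$ largest nodes. Put $s=S_o$ and $S'=S-S(F)-s$. Every node of $O'\setminus F$ has size at most $s$, and $0<S(O'\setminus F)\le S'$.

By (1), $B(O)$ is at most the number of nodes times the best benefit of a feasible single node. A geometric sequence of polynomially many guesses thus contains a number $z$ with $(1-1/t)B(O')\le z\le B(O')$. Run Algorithm 1 with

$$\lambda=\frac{z}{(b+1)S'},\qquad\beta=bS'.$$

The output occupies at most $S(F)+bS'+s\le bS$. If the algorithm stops early, Lemma 3 gives $B(M)\ge\lambda bS'=\frac b{b+1}z$. Otherwise it gives $B(M)\ge z-\lambda S'=\frac b{b+1}z$. Since $z\ge(1-\varepsilon)B(O)$, the best output over all guesses has the required benefit. ∎

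### 3.2 When 63% Is Still Achievable

**Theorem 2** *Suppose that reads are free and $g_v\le f_v+g_u$ for every edge $u\to v$ of the view graph. Then a set of size at most $S$ and benefit at least $(1-1/e)\mathrm{OPT}(S)$ can be found in polynomial time.*

**Proof:** Use the network of Lemma 2(b), and write $x^+=\max(x,0)$. If $v$ has a parent $u_0$ with a positive prize, then summing over all parents $u$ gives

$$\sum_u r_u^+\le\sum_uN(u)-g_{u_0}=N(v)-f_v-g_{u_0}\le r_v.$$

Hence $\sum_ur_u^+\le r_v^+$ for every $v$.

Restrict $M$ to nodes with positive prizes. We show by induction that $\delta_M(v)$ is a monotone submodular function of $M$ with values in $[0,r_v^+]$. The sum $\sigma_M(v)$ has these properties by the inductive hypothesis. Adding $v$ changes $\delta_M(v)$ by $r_v-\sigma_M(v)$. Adding another node changes it by the change in $\sigma_M(v)$ if $v\notin M$, and by zero otherwise. These changes are nonnegative and nonincreasing in $M$.

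Thus $B$ is monotone and submodular, and Sviridenko's $(1-1/e)$-approximation for a knapsack constraint [5] applies. ∎

The hypothesis holds if $g_v\le f_v$ for all $v$. It also holds, whatever the query frequencies, if $g_v$ is the sum of the update frequencies of the base tables below $v$, as proposed in [1, Section 2.2]. Harder instances with free reads must contain a view that is refreshed more often than one of its consumers. This happens, for example, when the consumer filters out most changes or is refreshed on a slower schedule.

## 4 Optimality of the Sweep Algorithm

### 4.1 A Gap Problem

**Definition 3 (Concentration Problem)** Fix $\eta\in(0,1/2)$ with $1/\eta$ an integer. An instance consists of a set $I$ of *items*, a set $Y$, positive integers $K,T,D$ with $T,D\le|Y|$, and a set $\Gamma(i)\subseteq Y$ of size at most $D$ for each item. Put $e(A,H)=\sum_{i\in A}|\Gamma(i)\cap H|$. The task is to distinguish two cases.

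- **Yes:** $e(A,H)\ge(1-\eta)KD$ for some $A\subseteq I$ and $H\subseteq Y$ with $|A|\le K$ and $|H|\le T$.
- **No:** $e(A,H)\le\eta KD$ whenever $|A|\le K/\eta$ and $|H|\le T/\eta$. □

We can use either of two hypotheses.

ETH asserts that 3SAT requires exponential time in the number of variables. With the sparsification lemma [6] and Dinur's nearly linear PCP [7], it has the following consequence for some constants $\gamma,d>0$. Consider 3CNF formulas on $n$ variables, each occurring in at most $d$ clauses. No algorithm with running time $2^{O(n^{0.99})}$ distinguishes satisfiable formulas from *far* ones, in which every assignment violates at least $\gamma n$ clauses.

The Small-Set Expansion Hypothesis (SSEH) [8] asserts that for every $\eta'>0$ there is $\rho>0$ for which the following is NP-hard. Given a simple $D$-regular graph on $n$ vertices, with $k=\rho n$, decide whether some $k$ vertices contain at least $(1-\eta')kD$ ordered adjacent pairs, or every $k$ vertices contain at most $\eta'kD$.

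For the reduction from formulas, call a set of literals *forbidden* if it is a complementary pair or consists of the negations of the literals of a clause. A tuple of literals is *valid* if its entries contain no forbidden set. Put $\ell=\lceil n^{0.95}\rceil$. Let $Y$ be the set of all $\ell$-tuples of literals, with repetitions allowed. Let $I\subseteq Y^2$ consist of the pairs whose concatenation is valid.

The next lemma is a version for tuples of Manurangsi's bound for densest subgraph [9].

**Lemma 4** *If the formula is far, every $X\subseteq Y$ with $|X|\ge n^\ell$ satisfies $|I\cap X^2|\le|X|^2\exp(-\Omega(n^{0.7}))$.*

The lemma counts pairs that lie entirely inside $X$. Definition 3 requires more: we must count items that have even a small fraction of their neighbors in a given set. We obtain this by making the neighborhood of each item a high-dimensional cube.

**Theorem 3** *Assume ETH, or assume SSEH and P ≠ NP. For every fixed $\eta$, the concentration problem has no polynomial-time algorithm.*

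**Proof:** First assume ETH, and take $I$ and $Y$ as above, with $n$ large. For an item $i=(y,y')$ and $\omega\in\{0,1\}^\ell$, let $i^\omega$ be the tuple whose $j$th entry is $y_j$ if $\omega_j=0$ and $y'_j$ otherwise. Set

$$\Gamma(i)=\{i^\omega:\omega\in\{0,1\}^\ell\},\qquad D=2^\ell,\qquad T=n^\ell,\qquad K=T^2.$$

The instance has size $2^{O(n^{0.95}\log n)}$, so it suffices to verify the two cases.

*Satisfiable formulas.* Let $H$ be the set of tuples of true literals in a satisfying assignment, and let $A=H^2$. For $i\in A$ we have $\Gamma(i)\subseteq H$. Moreover $|\Gamma(i)|=D$ unless $y_j=y'_j$ for some $j$, which happens for at most an $\ell/n$ fraction of $A$. Hence $e(A,H)\ge(1-\eta)KD$.

*Far formulas.* Let $|A|\le K/\eta$ and $|H|\le T/\eta$. Call an item *heavy* if $\Pr_\omega[i^\omega\in H]\ge\eta^2/2$. The other items contribute at most $\eta KD/2$ to $e(A,H)$. It remains to show that there are at most $\eta K/2$ heavy items.

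Let $\Omega\subseteq\{0,1\}^\ell$ have measure at least $\eta^2/2$. The bounded-differences inequality, applied to the Hamming distance from $\Omega$, shows that at least $3/4$ of the cube is within distance

$$w=\Big\lceil\sqrt{\ell/2}\,\big(\sqrt{\ln(2/\eta^2)}+\sqrt{\ln4}\big)\Big\rceil$$

of $\Omega$. Let $X$ consist of the tuples within Hamming distance $w$ of $H$, padded to size $T$ if necessary. Then

$$|X|\le(T/\eta)(2n\ell)^w=T\exp\big(O(n^{0.475}\log n)\big).$$

A heavy item has $i^\omega\in X$ with probability at least $3/4$. Writing $\bar\omega$ for the complement of $\omega$, it therefore has $(i^\omega,i^{\bar\omega})\in X^2$ with probability at least $1/2$.

For each fixed $\omega$, the map $i\mapsto(i^\omega,i^{\bar\omega})$ only rearranges literals, so it is a bijection of $I$. Averaging over $\omega$ and applying Lemma 4, the number of heavy items is at most

$$2|I\cap X^2|\le2K\exp\big(O(n^{0.475}\log n)-\Omega(n^{0.7})\big)\le\eta K/2.$$

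Now assume SSEH, with $\eta'=\eta^3/8$. Let $I$ and $Y$ both be the vertex set, let $\Gamma(i)$ be the neighborhood of $i$, and put $K=T=k$, where we may assume $k\ge2$. The Yes case is immediate. In the No case, extend $A\cup H$ to a set of size between $k$ and $2k/\eta$. A random $k$-subset of it retains each adjacent pair with probability at least $\eta^2/8$. Hence $e(A,H)\le8\eta'kD/\eta^2=\eta kD$. ∎

### 4.2 Reduction to View Selection

We use a two-level prize network in which *gates* point to items. Each gate either takes a fixed prize or collects the prizes of its selected items. If the selected items are concentrated under a few gates, both sources of benefit can be collected almost in full. If they are spread evenly, only one can. Hashing turns the No case of Definition 3 into an even spread.

**Theorem 4** *Assume ETH, or assume SSEH and P ≠ NP. Fix rationals $b\ge1$ and $\varepsilon,\kappa>0$. No polynomial-time algorithm always returns $M$ with*

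$$S(M)\le bS\qquad\text{and}\qquad B(M)\ge\Big(\frac b{b+1}+\varepsilon\Big)\mathrm{OPT}(S).$$

*This holds for tree-like graphs with two levels of unit-size views, under either of the following restrictions:*

*(a) there are no updates;*

*(b) reads are free and $g_v\le(1+\kappa)f_v$ for all $v$.*

**Proof:** Take an instance of the concentration problem, with $\eta$ small in terms of $b$ and $\varepsilon$. Let $Z$ be a power of two with $T/\eta\le Z\le2T/\eta$. Let $\mathcal H$ be a polynomial-size family of maps $h:Y\to[Z]$ such that $\Pr_h[h(y)=h(y')]=1/Z$ for $y\ne y'$. Truncated affine maps over a field of characteristic two form such a family.

*The network.* The set of gates is $W=\mathcal H\times[Z]$. Make $m=|W|/\eta$ copies of each item. Gate $(h,z)$ has one edge to each copy of every item $i$ with $z\in h(\Gamma(i))$. Gates have weight 1 and prize

$$\theta=bmKD/Z.$$

Copies have weight 0 and prize 1. All sizes are 1, and $S=mK+|W|\le(1+\eta)mK$. A gate in $M$ contributes $\theta$ to the value. Any other gate contributes the number of its successors in $M$.

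*The view graphs.* Let $\deg u$ be the number of successors of gate $u$.

- For (a), make the copies children of the gates. Gates have $f_u=1$, $c_u=\theta$ and $R_u=\deg u$. Copies have $c=1$ and $f=R=0$.
- For (b), make the gates children of the copies. Copies have $f=1$ and $c=g=0$. Gates have $c_u=1$, $f_u=\theta+(\deg u)/\kappa$ and $g_u=f_u+\deg u-\theta$. Then $0\le g_u\le(1+\kappa)f_u$.

Both graphs are tree-like, and by Lemma 2 both realize the network. Put $U=|\mathcal H|\,mKD$.

*Yes case.* Select all copies of the items in $A$, and all gates $(h,z)$ with $z\notin h(H)$. This takes space at most $S$. For each $h$, the selected gates contribute at least $(Z-T)\theta\ge(1-\eta)bmKD$. The other gates contribute at least $m\sum_{i\in A}|h(\Gamma(i)\cap H)|$.

An element of $H$ collides with another element of $H$ with probability at most $T/Z\le\eta$. The last sum therefore has expectation at least $(1-\eta)\,m\,e(A,H)$. Hence

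$$\mathrm{OPT}(S)\ge(1-\eta)^2(b+1)\,U.\tag{3}$$

*No case.* Let $|M|\le bS$. Put $b'=(1+\eta)b$, which we may assume is at most $1/\eta$. Let $x_i$ be the fraction of the copies of $i$ that lie in $M$, and let $d(y)=\sum_{i:\,y\in\Gamma(i)}x_i$. Then $\sum_ix_i\le b'K$ and $\sum_yd(y)\le b'KD$.

Let $H$ consist of the $T/\eta$ elements with largest $d(y)$, or all of $Y$ if there are fewer. The sum $\sum_{y\in H}d(y)$ is linear in $x$, and $x$ is a convex combination of indicators of sets of at most $K/\eta$ items. Therefore

$$\sum_{y\in H}d(y)\le\eta KD,\qquad d(y)\le\eta^2KD/T\quad\text{for }y\notin H.$$

Let $L_{h,z}$ be the sum of $d(y)$ over the elements $y\notin H$ with $h(y)=z$. Its average $\bar L$ over $z$ does not depend on $h$, and $\bar L\le b'KD/Z$. Expanding the square and using the collision probability gives

$$\mathbb E_h\sum_z(L_{h,z}-\bar L)^2=\Big(1-\frac1Z\Big)\sum_{y\notin H}d(y)^2\le\frac{b'\eta^2K^2D^2}{T}.$$

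By the Cauchy–Schwarz inequality and $Z\le2T/\eta$,

$$\mathbb E_h\sum_z|L_{h,z}-\bar L|\le\sqrt{2b'\eta}\;KD.$$

Whether or not gate $(h,z)$ is selected, it contributes at most

$$m\Big(\frac{b'KD}{Z}+|L_{h,z}-\bar L|+\sum_{y\in H:\,h(y)=z}d(y)\Big).$$

Summing over the gates,

$$B(M)\le\big(b'+\sqrt{2b'\eta}+\eta\big)\,U.\tag{4}$$

The ratio of the bounds in (4) and (3) tends to $b/(b+1)$ as $\eta\to0$. For small $\eta$, evaluating the output of the supposed algorithm would distinguish the two cases, contradicting Theorem 3. ∎

### 4.3 Assortment Optimization

In the Markov chain choice model [2], a seller offers a set of priced products. A customer moves among all products according to a Markov chain, and buys the first offered product she reaches unless she leaves first. The seller maximizes the expected revenue.

**Corollary 1** *Under either assumption of Theorem 4, for every $\varepsilon>0$ there is no polynomial-time $(1/2+\varepsilon)$-approximation for this problem with a bound on the number of products offered. This holds even if each customer visits at most two products.*

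**Proof:** Take the network above with $b=1$, and let $\Delta\ge1$ bound the degrees of the gates. Price gates at $\theta$ and copies at $\Delta$. The customer starts at a uniformly random gate. She moves to each successor with probability $1/\Delta$ and otherwise leaves. From a copy she always leaves. The revenue of $M$ is $B(M)/|W|$. ∎

## 5 View Graphs with Both Updates and Reading Costs

When both costs are present, the term $N(v)R_v$ in Lemma 1 can cancel almost all the benefit of a view. A small overlap between two views then makes it unprofitable to select both. We use this to encode independent sets. The following lemma lets us keep the view graph tree-like.

**Lemma 5** *Let $0<\eta<1$, let $J,q\ge1$ be integers, and let $m_1,\dots,m_J\ge72J/\eta^2$. There are an integer $L$ and sets $E_1,\dots,E_J\subseteq[L]^2$ such that:*

1. *each element of $[L]$ occurs at most $2m_j$ times in each coordinate of $E_j$;*
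2. *$|E_j\cap(A\times A')|\ge\eta^2m_jL/4$ whenever $|A|,|A'|\ge\eta L$;*
3. *the multigraph on $[L]$ with one edge for each pair of each $E_j$ has no cycle of length at most $2q$, counting loops and parallel edges as cycles.*

**Theorem 5** *Unless P = NP, no polynomial-time algorithm guarantees a positive constant fraction of the optimal benefit in tree-like AND view graphs. This holds even if space is unlimited and every view has $g_v<f_v$ and $R_v<c_v$.*

**Proof:** For every constant factor there is a constant $d$ such that approximating the independence number $\alpha$ within that factor is NP-hard in graphs of maximum degree $d$ [10]. Given such a graph $G_0$ on $n$ vertices, we construct a view graph whose optimum determines $\alpha$ within a factor of 4. Put

$$\eta=\frac1{d+1},\qquad\mu=\frac{\eta^2}{64d^2},\qquad s=4d^2\mu^2=\frac{\mu\eta^2}{16}.$$

*The graph.* Choose a proper vertex coloring $\chi$ with colors $1,\dots,d+1$, and a proper edge coloring with $2d$ colors. The *gap* of an edge $uv$ is $|\chi(u)-\chi(v)|$. Its *type* is the pair of its edge color and its gap, so there are $J=2d^2$ types. For a type $j$ of gap $k$, put $m_j=\mu X^k$, where $X$ is a constant large enough for Lemma 5. Apply that lemma with $q=d+1$. The resulting sets depend only on $d$.

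Replace each vertex $u$ by $L$ views $(u,x)$. For an edge $uv$ of type $j$ with $\chi(u)<\chi(v)$, make $(v,x')$ a child of $(u,x)$ whenever $(x,x')\in E_j$.

Directed paths have at most $d$ edges. Two such paths with the same ends would give an undirected cycle of length at most $2d$. Adjacent edges of $G_0$ have different types, so this cycle would project to a closed non-backtracking walk in the multigraph of Lemma 5. This contradicts property 3. Hence the view graph is tree-like.

*The parameters.* For a view $v$ of color $i$, choose $f_v$ and $c_v$ so that $N(v)=X^i$ and $C(v)=X^{-i}$. By property 1, its parents account for at most a $2d\mu$ fraction of $N(v)$, and its children for at most the same fraction of $C(v)$. Thus $f_v>N(v)/2$ and $c_v>C(v)/2$. Set

$$g_v=N(v)/2,\qquad R_v=(1/2-s)\,C(v).$$

For a set $M$, consider the relative savings $\phi(v)=1-C_M(v)/C(v)$ and $\psi(v)=1-Q_M(v)/C(v)$. We have $\psi(v)=1/2+s$ on $M$ and $\psi(v)=\phi(v)$ elsewhere. Also

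$$\phi(v)=\sum_{v\to w}\frac{\mu}{m_{j(v,w)}}\,\psi(w),$$

where $j(v,w)$ is the type of the edge. The coefficients sum to at most $2d\mu$, so all these savings lie in $[0,1]$. Lemma 1 becomes

$$B(M)=\sum_{v\in M}\big(s-\phi(v)/2\big).$$

*Lower bound on the optimum.* Let $M$ contain all views of the vertices in a maximum independent set. A child of a member of $M$ is outside $M$, so it has $\psi\le2d\mu$. Each member of $M$ therefore has $\phi\le4d^2\mu^2=s$. This gives $B(M)\ge sL\alpha/2$.

*Upper bound on the optimum.* For any $M$, let $A$ be the set of vertices with at least $\eta L$ views in $M$. By property 2, an edge of type $j$ inside $A$ accounts for at least

$$\frac12\cdot\frac{\mu}{m_j}\cdot\frac12\cdot\frac{\eta^2m_jL}{4}=sL$$

of $\sum_{v\in M}\phi(v)/2$. If $A$ spans $k$ edges, then $|A|-k\le\alpha$. Also $\eta n\le\alpha$. Hence

$$B(M)\le sL\,(|A|+\eta n-k)\le2sL\alpha.$$

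The optimum thus lies between $sL\alpha/2$ and $2sL\alpha$. A constant ratio for view selection would approximate $\alpha$ within a factor independent of $d$, which is impossible unless P = NP. ∎

## 6 Related Work

Harinarayan, Rajaraman and Ullman [11] introduced greedy view selection for data cubes. Gupta and Mumick [1] developed the view graphs used here, and Feige's theorem [12] makes their ratio optimal for OR view graphs. Karloff and Mihail [13] showed that minimizing query cost, as opposed to maximizing benefit, is inapproximable in general partial orders.

For AND view graphs, Zinchenko and Ponomaryov [14] proved NP-hardness by a reduction from knapsack. The filter placement problem [15] has a related submodular objective on acyclic graphs. Kathuria and Sudarshan [16] give guarantees for multi-query optimization under a submodularity assumption. For general coverage functions, subtracting a linear cost is known to make the problem as hard as independent set [17]. Theorem 5 realizes that effect within tree-like view graphs.

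The closest work concerns the choice model of Blanchet, Gallego and Goyal [2]. Désir, Goyal, Segev and Ye [3] proved APX-hardness and showed that greedy selection can fail badly, as in Example 1. They obtained ratios $1/2-\varepsilon$ for a cardinality constraint and $1/3-\varepsilon$ for a knapsack constraint. Udwani [4] improved the latter to $1/2-\varepsilon$ using submodular orders. The method of Section 3.1 is due to these authors. Udwani also proved a barrier at 1/2 for general submodular-order functions given by an oracle. That bound does not apply to explicitly given chains or view graphs.

Our lower bound combines three existing techniques. Lemma 4 follows Manurangsi's biclique-counting argument [9]. Enlarging $H$ to its Hamming neighborhood is the blowing-up method of Ahlswede, Gács and Körner [18]. The variance calculation in Theorem 4 is that of the leftover hash lemma [19], which Goldreich, Sahai and Vadhan [20] used similarly to turn an entropy gap into a gap in distance from uniform. Lemma 5 uses Erdős's deletion method.

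## 7 Concluding Remarks

We have determined how updates and reading costs affect the approximability of view selection in tree-like AND view graphs with maintenance by recomputation. Table 1 summarizes the results.

| Reading costs | Updates | Achievable ratio | Ratio ruled out |
|---|---|---|---|
| Zero | $g_v\le f_v+g_u$ for all $u\to v$ | $1-1/e$ | Not studied here |
| Zero | Arbitrary, or $g_v\le(1+\kappa)f_v$ | $1/2-\varepsilon$ | $1/2+\varepsilon$ (ETH) |
| Arbitrary | None | $1/2-\varepsilon$ | $1/2+\varepsilon$ (ETH) |
| $R_v<c_v$ | $g_v<f_v$ | – | Every constant (P ≠ NP) |

*Table 1: Polynomial-time ratios in space $S$. With space $bS$, the entries 1/2 become $b/(b+1)$.*

Two questions remain open. We do not know whether Theorem 4 follows from P ≠ NP alone. We also do not know whether 63% can be recovered for all one-sided instances when the space constraint need hold only in expectation.

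## A Proofs of Lemmas

**Proof of Lemma 1.** Apply (2) to the view graph with $a_v=f_v$, so that $P=N$, and with $x(v)=C(v)-Q_M(v)$. We have $\sum_{v\to w}x(w)=C(v)-C_M(v)$. The saving in query cost is therefore

$$\sum_vN(v)\big(C_M(v)-Q_M(v)\big)=\sum_{v\in M}N(v)\big(C_M(v)-R_v\big).$$

Subtracting the maintenance cost gives the formula. ∎

**Proof of Lemma 2.** In (a), the function $C(v)-Q_M(v)$ satisfies the recursion for $\delta_M$, and $B(M)$ is its sum weighted by $f_v$.

In (b), $C_M(v)$ is the sum of $c_w$ over the paths from $v$ to a view $w$ that avoid $M\setminus\{v\}$. This is $P_M(v)$ in the reversed graph. Lemma 1 now gives $B(M)=\sum_{v\in M}r_vP_M(v)$, which is the value in (1). ∎

**Proof of Lemma 3.** The quantity $\sigma_M(v)$ does not change after $v$ is visited. Applying (2) to $\delta_M$ gives

$$B(M)=\sum_{v\in M}P(v)\big(r_v-\sigma_M(v)\big)\ge\sum_{v\in M}p(v)=\lambda S(M\setminus F).$$

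Suppose there is no early stop. Every selected node has $r_v>\sigma_M(v)$, so $\delta_M\ge\sigma_M$ everywhere. Put $x=(\delta_O-\delta_M)^+$, and consider the term for $v$ on the right of (2).

- If $v\notin O$, then $x(v)\le(\sigma_O(v)-\sigma_M(v))^+\le\sum_{v\to w}x(w)$, so the term is at most zero.
- If $v\in O\cap M$, then $x(v)=0$, so the term is again at most zero.
- If $v\in O\setminus M$, the term is at most $P(v)(r_v-\sigma_M(v))^+$. This is at most $p(v)$, because $v$ was rejected.

Hence $B(O)-B(M)\le\sum_va_vx(v)\le\sum_{v\in O}p(v)$. ∎

**Proof of Lemma 4.** For a set $A$ of literals, let $\nu(A)$ be the number of valid tuples in $A^\ell$. Call $A$ and $A'$ *compatible* if no literal of $A$ has its negation in $A'$. We first show that compatible sets satisfy

$$\nu(A)\,\nu(A')\le n^{2\ell}e^{-\Delta},\qquad\Delta=c\,\ell^3/n^2,\tag{5}$$

for large $n$ and a constant $c=c(\gamma,d)>0$.

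By compatibility, each variable contributes at most 2 to $|A|+|A'|$. In particular $|A||A'|\le n^2$. Call a variable *deficient* if it contributes less than 2, and *double* if one of the sets contains both its literals. Every other variable has the same single literal in both sets. Put $\beta=\gamma/(4d)$. There are three cases.

1. At least $\beta n$ variables are deficient. Then $(|A||A'|)^\ell\le n^{2\ell}(1-\beta/2)^{2\ell}\le n^{2\ell}e^{-\beta\ell}$, which gives (5).
2. At least $\beta n$ variables are double. Then one of the sets contains at least $\beta n/2$ disjoint forbidden pairs.
3. Neither holds. Extend the common single literals to an assignment. It violates at least $\gamma n$ clauses, of which at most $2\beta nd=\gamma n/2$ involve a deficient or double variable. Among the others, at least $\gamma n/(6d)\ge\beta n/2$ have pairwise disjoint variables. Each gives a forbidden subset of $A$.

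In the last two cases one set, say $A$, contains at least $\beta n/2$ disjoint forbidden sets of size at most 3. Draw a Poisson number of uniform literals from $A$, with mean $\ell/2$. Each literal appears independently, with probability at least $1-e^{-\ell/(4n)}\ge\ell/(8n)$. The sample is thus valid with probability at most $\exp\big(-(\beta n/2)(\ell/8n)^3\big)$.

The sample has length at most $\ell$ with probability at least 1/2, and shorter samples are at least as likely to be valid. So $\nu(A)/|A|^\ell$ is at most twice this bound, which proves (5).

Now let $p=|I\cap X^2|/|X|^2$ and $t=\lceil6n/\Delta\rceil$. Count the sequences $(y^1,\dots,y^t,z^1,\dots,z^t)\in X^{2t}$ with $(y^i,z^j)\in I$ for all $i,j$. Two applications of Jensen's inequality show that there are at least $|X|^{2t}p^{t^2}$ of them.

In each such sequence every tuple is valid. The set of literals used by the $y^i$ is compatible with the set used by the $z^j$. There are at most $16^n$ pairs of sets, so (5) gives

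$$n^{2\ell t}\,p^{t^2}\le16^n\,n^{2\ell t}\,e^{-\Delta t}.$$

Since $16^n\le e^{\Delta t/2}$, we obtain $p\le e^{-\Delta/(2t)}=\exp(-\Omega(\Delta^2/n))=\exp(-\Omega(n^{0.7}))$. ∎

**Proof of Lemma 5.** Take $L$ large, and put each pair into $E_j$ independently with probability $m_j/L$. For fixed $j$ and sets $A,A'$ of size at least $\eta L$, the Chernoff bound gives

$$\Pr\big[\,|E_j\cap(A\times A')|<\eta^2m_jL/2\,\big]\le e^{-\eta^2m_jL/8}\le e^{-9L}.$$

There are at most $J4^L$ choices, so with probability $1-o(1)$ none of these events occurs.

Delete each pair of $E_j$ whose first or second coordinate violates property 1. By Chebyshev's inequality, a chosen pair is deleted with probability at most $2m_j/(m_j-1)^2\le8/m_j$. The expected number of such deletions is therefore at most $8JL$ in total.

Also delete one edge from each cycle of length at most $2q$. The expected number of these cycles is bounded independently of $L$.

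For large $L$, the expected number of all deletions is at most $9JL$. With probability at least 1/2, it follows that at most $18JL\le\eta^2m_jL/4$ pairs are deleted. Hence some outcome has all three properties. ∎
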